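# Clustering and Collaboration in LQR Systems: A Short Proof from One Descent Lemma

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents that control copies of the same unknown system can learn faster by pooling their data, provided that they can find one another. For the Linear Quadratic Regulator (LQR), Kanakeri, Bajaj, Verma, Gupta and Mitra proved that their algorithm PCPO accomplishes both tasks: with $T$ rollouts per agent, it recovers the hidden clusters and gives each cluster of size $s$ a controller with suboptimality $\tilde O(1/\sqrt{sT})$. We give a short, self-contained proof of this theorem for the same algorithm, tuning and rate. A single union bound replaces the three probabilistic inductions of the original analysis. Clustering and the collaborative speedup then follow from one deterministic lemma, applied first to a single agent and then to a cluster. No matrix concentration is needed.

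## 1 Introduction

Zeroth-order policy optimization learns an LQR controller with suboptimality $\tilde O(1/\sqrt T)$ from $T$ noisy rollouts (Malik et al., 2020). Agents facing the same system can do better by averaging their gradient estimates. Averaging across different systems, however, can produce controllers of infinite cost. Kanakeri et al. (2026) resolve this tension with Personalized and Collaborative Policy Optimization (PCPO), which learns the clusters and the controllers together. Their analysis treats individual and collaborative learning in two separate rounds of argument. This leads us to ask: *Can both guarantees be obtained from one elementary argument, with no change to the algorithm?*

**Challenges.** An estimate concentrates only at a controller of bounded cost, and the cost stays bounded only if earlier estimates were accurate. In addition, collaboration becomes reliable only after a random epoch. The original proof handles these dependencies with three probabilistic inductions. One runs over gradient steps, and one over the epochs of the local sequence. The third runs over the epochs of the global sequence, is conditioned on successful clustering, and repeats the first. Our **contributions** are three simplifications.

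- **One Event.** We ask an estimate to be accurate only if it is drawn at a controller of bounded cost, shared by all agents who contribute to it. This condition is settled before the samples are drawn. One union bound therefore covers the entire run, and the random epoch needs no probabilistic treatment.

- **One Descent Lemma.** We regard a lone agent and a true cluster as *teams* of different sizes. A team of size $s$ that starts epoch $l$ at a common controller in a fixed sublevel set ends it within $\Delta_l/(8\sqrt s)$ of the optimum, where $\Delta_l$ is the tolerance of that epoch. The case $s=1$ gives clustering, and the general case gives the speedup.

- **One Elementary Tail Bound.** The original proof uses Hoeffding's inequality together with an inequality of Jin et al. (2019) that rests on Lieb's concavity theorem. We use one bound for costs and gradients alike, and prove it by scalar convexity.

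Appendix A also proves the standard LQR regularity properties that the original analysis quotes, so no lemma is imported from it.

**Related Work.** The ingredients below are known. What we add is the way they are arranged.

- **Clustered and Federated Control.** The algorithm and theorems are due to Kanakeri et al. (2026), whose proof is the only one we know; we compare with its arXiv version. We retain their error budget for the clustering test, their geometric count of rollouts, and their observations that the last reset synchronizes each cluster and that pooling enlarges the minibatch. Wang et al. (2026) and Rostami et al. (2026) learn one controller for all agents, while Ali et al. (2026) cluster systems for identification.

- **Policy Gradient for LQR.** The regularity properties come from Fazel et al. (2018) and Malik et al. (2020). Our verification uses the cost-difference identity of the former and a compactness argument as in Bu et al. (2019). The smoothing identity is from Flaxman et al. (2005). The recent analyses of Li and Xie (2026) and Song et al. (2026) concern other, single-system algorithms.

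- **Inexact Descent.** Our descent lemma is closest to the corrupted gradient descent theorem of Cassel and Koren (2021). From it we take the idea of bounding the gap by the maximum of a contracting term and a noise floor. The one-step computation is classical; see Friedlander and Schmidt (2012, Lemma 2.1).

- **Concentration.** The tail bound and the use of the hyperbolic cosine are due to Pinelis (1994). Convexity of $\cosh\sqrt y$ serves a similar purpose in arXiv:2612.25824, Lemma C.1. Arguing deterministically on one good event is customary for elimination algorithms (Even-Dar et al., 2006).

## 2 Problem Formulation

There are $N$ agents, partitioned into $H\ge2$ unknown clusters $\mathcal M_1,\dots,\mathcal M_H$. Agent $i$ belongs to cluster $\sigma(i)$. Cluster $j$ has an unknown controllable pair $(A_j,B_j)$ and cost matrices $\mathsf Q_j,\mathsf R_j\succ0$. A *rollout* of a gain $K\in\mathbb R^{m\times n}$ returns

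$$
C_j(K;\mathcal Z)=\sum_{t\ge0}\gamma^t x_t^\top(\mathsf Q_j+K^\top\mathsf R_jK)x_t,\qquad x_{t+1}=(A_j-B_jK)x_t+z_t,\quad x_0=0.
$$

Here $\gamma\in(0,1)$, and the noise $\mathcal Z=(z_t)$ is i.i.d. with mean zero, identity covariance and $\|z_t\|^2\le\bar B$.

**Assumption 1.** Noise is independent across agents, and every rollout uses a fresh noise sequence.

Let $C_j(K)=\mathbb E\,C_j(K;\mathcal Z)$, with minimizer $K_j^*$ and minimum $C_j^*$. The suboptimality gap and the cluster separation are

$$
f_j(K)=C_j(K)-C_j^*,\qquad \Delta=\min_{j\ne j'}|C_j^*-C_{j'}^*|.
$$

The separation is positive but unknown. Each agent is given a stabilizing gain $K_i^{(0)}$.

> **Problem 1.** Using at most $T$ rollouts per agent and a central server, find gains $\hat K_i$ such that, with probability at least $1-\delta$, every agent has $f_{\sigma(i)}(\hat K_i)=\tilde O\big(1/\sqrt{|\mathcal M_{\sigma(i)}|T}\big)$.

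Matrix norms are Frobenius norms, and $D=mn$. Agent $i$ estimates gradients by

$$
\mathtt{ZO}_i(K,M,r)=\frac1M\sum_{k=1}^M\frac Dr\,C_{\sigma(i)}(K+rU_k;\mathcal Z_k)\,U_k, \tag{1}
$$

where the $U_k$ are fresh, independent and uniform on the unit sphere.

Fix an initial guess $\Delta_0>0$ of the separation, and put $\tilde\Delta_0=\max\{\Delta_0,\max_i f_{\sigma(i)}(K_i^{(0)})\}$. Call $K$ **safe** for cluster $j$ if $f_j(K)\le\tilde\Delta_0$. The initial gains are thus safe. The tuning uses positive constants $\rho,G_\infty,\phi,\mu,\lambda$ such that, whenever $K$ is safe for $j$ and $\|K'-K\|\le\rho$,

$$
\begin{gathered}
C_j(K';\mathcal Z)\le G_\infty,\qquad \|\nabla C_j(K')-\nabla C_j(K)\|\le\phi\|K'-K\|,\\
\mu f_j(K)\le\|\nabla C_j(K)\|^2\le\lambda^2 .
\end{gathered}\tag{2}
$$

Such constants always exist (Lemma 4). Our results hold for any valid choice. This includes the choice of Kanakeri et al., which is made for the larger sets $\{f_j\le10\tilde\Delta_0\}$.

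## 3 Description of the Algorithm

We recall PCPO, writing $c_k$ for the original constant $c_{(p,k)}$.

**Tuning.** Let $\delta\in(0,1)$ and $\kappa=\max\{\sqrt\phi,1/\rho\}$, and set

$$
c_8=G_\infty+\frac{\lambda\rho+\phi\rho^2}{D},\qquad c_9=\frac{12\kappa^2c_8}{\mu},\qquad \eta=\min\Big\{\frac8\mu,\frac1{4\phi},\frac{\rho}{\lambda+2\kappa}\Big\},
$$

$$
c_4=\max\{\Delta_0,\,16c_9D,\,c_8D\Delta_0,\,6G_\infty\}^2,\qquad c_3=\tilde\Delta_0\max\{16,10c_4\}.
$$

Epoch $l\ge1$ has tolerance $\Delta_l=2^{-l}\Delta_0$. Its number of steps $R_l$ and minibatch size $M_l$ are given by

$$
R_l=\Big\lceil\frac4{\eta\mu}\log\frac{c_3N}{\Delta_l^2}\Big\rceil,\qquad \Lambda_l=\log\frac{16DNR_ll^2}{\delta},\qquad M_l=\Big\lceil\frac{c_4\Lambda_l}{\Delta_l^2}\Big\rceil .
$$

When $s$ agents pool their estimates, the smoothing radius is

$$
r_{l,s}=\min\Big\{\rho,\sqrt{\nu_{l,s}/\phi}\Big\},\qquad\text{where}\quad \nu_{l,s}=c_8D\sqrt{\frac{\Lambda_l}{sM_l}} .
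$$

This one formula covers the original local radius ($s=1$) and the original global radius.

> **Algorithm 1 (PCPO; Kanakeri et al., 2026).** Set $X_i^{(0)}=\hat K_i^{(0)}=K_i^{(0)}$ and $\mathcal N_i^{(0)}=[N]$. In epoch $l=1,2,\dots$, do the following for all agents $i$.
>
> 1. *Local optimization.* From $X_i^{(l-1)}$, take $R_l$ steps $K\leftarrow K-\eta\,\mathtt{ZO}_i(K,M_l,r_{l,1})$. Call the result $X_i^{(l)}$.
> 2. *Cost estimation.* Let $\hat C_i^{(l)}$ be the average of $M_l$ rollouts of $X_i^{(l)}$.
> 3. *Global optimization.* Set $Y_i=\hat K_i^{(l-1)}$ and $s_i=|\mathcal N_i^{(l-1)}|$. In each of $R_l$ synchronous steps, send $g_i=\mathtt{ZO}_i(Y_i,M_l,r_{l,s_i})$ to the server and update $Y_i\leftarrow Y_i-\frac{\eta}{s_i}\sum_{i'\in\mathcal N_i^{(l-1)}}g_{i'}$. Call the result $\hat K_i^{(l)}$.
> 4. *Elimination.* Set $\mathcal N_i^{(l)}=\{i'\in\mathcal N_i^{(l-1)}:|\hat C_{i'}^{(l)}-\hat C_i^{(l)}|\le\Delta_l/2\}$.
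> 5. *Reset.* If any agent's neighborhood changed, replace $\hat K_i^{(l)}$ by $X_{i'}^{(l)}$, where $i'$ minimizes $\hat C_{i'}^{(l)}$ over $\mathcal N_i^{(l)}$.

**Conventions.** We have rounded $R_l$ and $M_l$ up, and we break ties in the reset by the smallest index. Before the clusters are found, a rollout in Step 3 may be infinite. Any rule may be used in that case, such as reporting $g_i=0$.

**Budget.** The first $l$ epochs use $T_l=\sum_{k\le l}(2R_k+1)M_k$ rollouts per agent. With budget $T$, the output is $\hat K_i^{(\bar L)}$, where $\bar L=\max\{l:T_l\le T\}$.

## 4 Main Results

Throughout, Assumption 1 holds and $L=\min\{l\ge1:\Delta_l\le\Delta/2\}$. The statements are numbered as in Kanakeri et al. (2026).

**Theorem 1 (Clustering).** *With probability at least $1-\delta/2$, every agent $i$ has $\mathcal M_{\sigma(i)}\subseteq\mathcal N_i^{(l)}$ for all $l$, with equality for all $l\ge L$.*

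To state the main theorem, put

$$
c_{11}=\frac{\Delta_0^2}{c_4\log(8DN/\delta)},\qquad c_7=4D\max\{1,c_9\}\sqrt{R_1\log(c_{11}T)} .
$$

**Theorem 2 (Collaborative policy optimization).** *Suppose that $T\ge T_{L+1}$, a threshold of order $\tilde O(1/\Delta^2)$. Then $\bar L>L$ and, with probability at least $1-\delta/2$, every agent $i$ satisfies*

$$
C_{\sigma(i)}\big(\hat K_i^{(\bar L)}\big)-C_{\sigma(i)}^*\;\le\;\frac{4c_7\sqrt{\log(8DNT/\delta)}}{\sqrt{T\,|\mathcal M_{\sigma(i)}|}} . \tag{3}
$$

**Discussion.** This is the original bound, including its dependence on the dimension and its logarithmic factors. It holds here with an explicit absolute constant, with failure probability $\delta/2$ in place of $\delta$, and for budgets that need not end at an epoch boundary.

Two details of the comparison deserve mention. First, the original writes $c_{(p,12)}$ for the unrounded $R_1$. Its printed formula has $c_4\tilde\Delta_0^2$ inside the logarithm where the algorithm has $c_3$, and we follow the algorithm. Second, the inequality of Jin et al. carries an unspecified absolute constant, which the original analysis takes to be one. Our explicit tail bound confirms that the original tuning suffices.

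**Corollary 3 (Communication).** *For fixed problem parameters, PCPO uses $O(\log T\cdot\log(NT))$ communication rounds. At the threshold budget of Theorem 2, this is polylogarithmic in $N$ and $1/\Delta$.*

**Proof sketch for Theorem 1.** On one good event, every estimate drawn at a common safe gain is accurate. A team of size $s$ then stays safe and ends epoch $l$ with gap at most $\Delta_l/(8\sqrt s)$. Taking $s=1$, each agent learns its optimal cost to within $\Delta_l/4$, which is what the elimination test requires.

**Proof sketch for Theorem 2.** The last reset gives each cluster a common safe gain. From then on, the same statement applies with $s=|\mathcal M_j|$. Since epoch lengths grow geometrically, $\Delta_{\bar L}=\tilde O(1/\sqrt T)$.

Complete proofs are in Appendices A–D.

## 5 Conclusion

Both guarantees of PCPO follow from one descent lemma on one event. The argument uses the LQR model only through (2). It therefore applies to other smooth objectives with nonnegative, unbiased evaluations that satisfy these inequalities.

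## Appendix A. Properties of the LQR Problem and the Estimators

The three lemmas in this appendix are standard, and we prove them for completeness. We omit the cluster index when it is fixed.

**Lemma 4 (Regularity).** *Constants satisfying (2) exist. Any such constants obey $\mu\le2\phi$.*

*Proof.* It suffices to treat one cluster and then take the worst constants. Put $\beta=\gamma/(1-\gamma)$, $F_K=\sqrt\gamma(A-BK)$, $W_K=\mathsf Q+K^\top\mathsf RK$ and $P_K=\sum_{t\ge0}(F_K^t)^\top W_KF_K^t$. We have $\gamma^{t/2}x_t=\sum_{k<t}F_K^{t-1-k}\gamma^{(k+1)/2}z_k$. Taking second moments, and applying Young's convolution inequality, gives respectively

$$
C(K)=\beta\operatorname{tr}P_K,\qquad C(K;\mathcal Z)\le\beta\bar B\,\|W_K\|\Big(\sum_{t\ge0}\|F_K^t\|\Big)^2 .
$$

Thus $C$ is finite exactly on the open set $\Omega$ where $F_K$ has spectral radius below one. There $C$ is rational, and the last series converges locally uniformly. As a sum of nonnegative continuous functions, $C$ is lower semicontinuous everywhere. Also $C(K)\ge\beta\sigma_{\min}(\mathsf R)\|K\|^2$. Hence the safe set is a compact subset of $\Omega$, and so is its closed $\rho$-neighborhood for small $\rho$. Compactness supplies $G_\infty$, $\lambda$ and $\phi$.

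For $\mu$, put $J_K=\mathsf R+\gamma B^\top P_KB$, $E_K=J_KK-\gamma B^\top P_KA$ and $\Sigma_K=\sum_{t\ge0}F_K^t(F_K^t)^\top\succeq I$. For $K,K+V\in\Omega$, subtracting the Lyapunov equations for $P_{K+V}$ and $P_K$ gives

$$
C(K+V)-C(K)=\beta\operatorname{tr}\big[\Sigma_{K+V}\,(V^\top E_K+E_K^\top V+V^\top J_KV)\big]. \tag{4}
$$

So $\nabla C(K)=2\beta E_K\Sigma_K$, whose norm is at least $2\beta\|E_K\|$. The matrix in parentheses is $\succeq-E_K^\top J_K^{-1}E_K$. Taking $K+V=K^*$ yields $f(K)\le\beta\|\Sigma_{K^*}\|\,\|E_K\|^2/\sigma_{\min}(\mathsf R)$. Therefore $\mu=4\beta\sigma_{\min}(\mathsf R)/\|\Sigma_{K^*}\|$ works.

Finally, $E_{K^*}=0$, so (4) shows that $f(K)>0$ for $K\ne K^*$. Given any constants satisfying (2), choose such a $K$ close enough to $K^*$ that it is safe and $\|\nabla C(K)\|\le\phi\rho$. Then

$$
0\le f\big(K-\nabla C(K)/\phi\big)\le f(K)-\frac{\|\nabla C(K)\|^2}{2\phi}\le\Big(1-\frac{\mu}{2\phi}\Big)f(K).\qquad\blacksquare
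$$

**Lemma 5 (One gradient sample).** *If $K$ is safe and $0<r\le\rho$, then a summand $\xi=\frac DrC(K+rU;\mathcal Z)U$ of (1) satisfies*

$$
\|\mathbb E\xi-\nabla C(K)\|\le\phi r,\qquad \|\xi-\mathbb E\xi\|\le c_8D/r .
$$

*Proof.* By the divergence theorem, $\mathbb E\xi=\frac Dr\mathbb E[C(K+rU)U]$ is the average of $\nabla C$ over the ball of radius $r$ about $K$. The first claim now follows from (2). Consequently $\|\xi-\mathbb E\xi\|\le DG_\infty/r+\lambda+\phi r\le c_8D/r$. $\blacksquare$

**Lemma 6 (Tail bound).** *Let $\xi_1,\dots,\xi_q$ be independent vectors in a Euclidean space, with common mean $v$ and $\|\xi_k-v\|\le b$. For every $\Lambda>0$, their average lies within $b\sqrt{2\Lambda/q}$ of $v$ with probability at least $1-2e^{-\Lambda}$.*

*Proof.* Normalize to $v=0$ and $b=1$, and put $t=\sqrt{2\Lambda/q}$. For fixed $x$,

$$
\|x+\xi_k\|^2\le\|x\|^2+2\langle x,\xi_k\rangle+1 .
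$$

The right side lies between $(\|x\|-1)^2$ and $(\|x\|+1)^2$, and its mean is their midpoint. The function $y\mapsto\cosh(t\sqrt y)$ is increasing and convex, by its power series. Bounding it by its chord gives

$$
\mathbb E\cosh(t\|x+\xi_k\|)\le\tfrac12\cosh(t\|x\|-t)+\tfrac12\cosh(t\|x\|+t)=\cosh(t\|x\|)\cosh t .
$$

Hence $S=\sum_k\xi_k$ has $\mathbb E\cosh(t\|S\|)\le(\cosh t)^q\le e^{qt^2/2}$. Markov's inequality gives $\mathbb P(\|S\|>qt)\le2e^{-qt^2/2}=2e^{-\Lambda}$. $\blacksquare$

**Note on the constants.** Define a contraction rate $a$ and a target accuracy $\varepsilon_{l,s}$ by

$$
a=\frac{\eta\mu}4,\qquad \varepsilon_{l,s}=\frac{\theta\Delta_l}{\sqrt s},\qquad\text{where}\quad\theta=\min\Big\{\frac18,\frac{D\max\{1,c_9\}}{\sqrt{c_4}}\Big\}.
$$

Lemma 4 and $\eta\le1/(4\phi)$ give $a\le1/8$. For $l\ge1$ and $1\le s\le N$, the tuning ensures

$$
\text{(a) }\ \nu_{l,s}\le\tfrac12,\qquad\text{(b) }\ 12\kappa^2\nu_{l,s}\le\mu\varepsilon_{l,s},\qquad\text{(c) }\ e^{-aR_l}\tilde\Delta_0\le\varepsilon_{l,s}. \tag{5}
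$$

Indeed, the choice of $M_l$ gives $\nu_{l,s}\le c_8D\Delta_l/\sqrt{c_4s}$. Then (a) follows from $\sqrt{c_4}\ge c_8D\Delta_0$, and (b) follows from $c_9D/\sqrt{c_4}\le\theta$. For (c), note that

$$
c_3/\tilde\Delta_0\ge\max\{8\sqrt{c_4},\,c_4\}\ge\sqrt{c_4}/\theta\ge\Delta_0/\theta ,
$$

so that $e^{-aR_l}\tilde\Delta_0\le\tilde\Delta_0\Delta_l^2/(c_3N)\le\theta\Delta_l/N$.

The same display shows $c_3\ge\Delta_0^2$. Since $R_l=\lceil a^{-1}(\log(c_3N/\Delta_0^2)+l\log4)\rceil$, we also have

$$
8\le R_l\le lR_1 . \tag{6}
$$

## Appendix B. Proof of Theorem 1

We let the algorithm run forever, since the budget only selects the epoch whose output is returned.

A **team** is either a single agent performing Step 1 or a *true* cluster performing Step 3. There are $N+H$ teams, and this list is not random. At each step, a team's *pooled estimate* is the average of its members' gradient estimates, whether or not the server uses that average.

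In epoch $l$, call the pooled estimate $g$ of a team of size $s$ **proper** if all members query the same safe gain $K$ with radius $r_{l,s}$. Call the cost estimate $\hat C_i^{(l)}$ proper if $X_i^{(l)}$ is safe. Let $\mathcal E$ be the event that all proper estimates, in all epochs, satisfy the respective bounds

$$
\|g-\nabla C(K)\|^2\le6\kappa^2\nu_{l,s},\qquad \big|\hat C_i^{(l)}-C_{\sigma(i)}(X_i^{(l)})\big|\le\Delta_l/8 . \tag{7}
$$

Nothing is required of the other estimates.

**Lemma 7 (One event).** $\mathbb P(\mathcal E)\ge1-\delta/2$.

**Lemma 8 (Team descent).** *Suppose that $\mathcal E$ occurs. Suppose that the $s$ members of a team start epoch $l$ at a common safe gain, use radius $r_{l,s}$, and update with their pooled estimate. Then they share a safe gain after every step. After $R_l$ steps, its gap is at most $\varepsilon_{l,s}\le\Delta_l/(8\sqrt s)$.*

Both lemmas are proved below. Everything after Lemma 7 is deterministic.

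*Proof of Theorem 1.* Work on $\mathcal E$. The initial gains are safe, so Lemma 8 with $s=1$ applies to each agent in epochs $1,2,\dots$ in turn. Thus every $X_i^{(l)}$ with $l\ge1$ is safe and has gap at most $\Delta_l/8$. Its cost estimate is proper, so

$$
|\hat C_i^{(l)}-C^*_{\sigma(i)}|\le\Delta_l/4 .
$$

Estimates from the same cluster therefore differ by at most $\Delta_l/2$, and Step 4 never separates the two agents. For $l\ge L$, estimates from different clusters differ by at least $\Delta-\Delta_l/2>\Delta_l/2$, and Step 4 does separate them. $\blacksquare$

### B.1 Proof of Lemma 7

Fix one estimate and condition on everything that precedes its samples. This history determines whether the estimate is proper. If it is, its samples are conditionally i.i.d. by Assumption 1.

For a proper pooled estimate, write $\nu=\nu_{l,s}$ and $r=r_{l,s}$. Apply Lemmas 5 and 6 with $q=sM_l$ and $b=c_8D/r$. Except with probability $2e^{-\Lambda_l}$,

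$$
\|g-\nabla C(K)\|\le\sqrt2\,\frac\nu r+\phi r\le(\sqrt2+1)\,\kappa\sqrt\nu .
$$

The last inequality uses $\phi r\le\sqrt{\phi\nu}$, the identity $\nu/r=\max\{\nu/\rho,\sqrt{\phi\nu}\}$, and $\nu\le1$. Squaring gives (7).

For a proper cost estimate, the samples lie in $[0,G_\infty]$. Apply Lemma 6 with $q=M_l$ and $b=c_8D\ge G_\infty$. Except with probability $2e^{-\Lambda_l}$, the error is at most $\sqrt2\,\nu_{l,1}$. This is at most $\varepsilon_{l,1}\le\Delta_l/8$, by (5b) and $\mu\le2\phi\le2\kappa^2$.

Averaging over the history, each estimate is *both proper and inaccurate* with probability at most $2e^{-\Lambda_l}$. By (6), epoch $l$ has $(N+H)R_l+N\le\frac{17}8NR_l$ estimates. Hence

$$
\mathbb P(\mathcal E^c)\le\sum_{l\ge1}\frac{17NR_l}8\cdot\frac{\delta}{8DNR_ll^2}\le\frac{17\pi^2}{384}\,\delta<\frac\delta2 .\qquad\blacksquare
$$

### B.2 Proof of Lemma 8

Write $\varepsilon=\varepsilon_{l,s}$, and suppose that the members currently share a safe gain $K$. Their pooled estimate $g$ is then proper. By (7), (5a) and (5b), its error $w=g-\nabla C(K)$ satisfies

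$$
\|w\|\le2\kappa,\qquad\|w\|^2\le\mu\varepsilon/2 .
$$

The first bound gives $\eta\|g\|\le\eta(\lambda+2\kappa)\le\rho$, so (2) applies along the whole step. Using $\eta\phi\le1$ and $a\le1/8$,

$$
\begin{aligned}
f(K-\eta g)&\le f(K)-\eta\langle\nabla C(K),g\rangle+\tfrac\eta2\|g\|^2\\
&=f(K)-\tfrac\eta2\|\nabla C(K)\|^2+\tfrac\eta2\|w\|^2\\
&\le(1-2a)f(K)+a\varepsilon\\
&\le(1-a)\max\{f(K),\varepsilon\}.
\end{aligned}
$$

Since $\varepsilon\le\tilde\Delta_0$, the new common gain is safe, and the argument repeats. After $k$ steps the gap is at most $\max\{(1-a)^k\tilde\Delta_0,\varepsilon\}$. At $k=R_l$ this equals $\varepsilon$, by (5c). $\blacksquare$

## Appendix C. Proof of Theorem 2

**Accuracy.** Work on $\mathcal E$, and let $\tau$ be the last epoch in which a neighborhood changes. The neighborhoods start as $[N]$ and equal the $H\ge2$ true clusters from epoch $L$ onward. So $1\le\tau\le L$, and they already equal the true clusters at the end of epoch $\tau$.

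The reset in epoch $\tau$ therefore gives all members of a cluster the same gain. It is the local gain of one of them, so it is safe. In later epochs there is no reset, and Step 3 uses exactly the cluster's pooled estimate and radius. Lemma 8 thus applies to each cluster in epochs $\tau+1,\tau+2,\dots$ in turn, giving

$$
f_{\sigma(i)}\big(\hat K_i^{(l)}\big)\le\frac{\theta\Delta_l}{\sqrt{|\mathcal M_{\sigma(i)}|}}\qquad\text{for all $i$ and all $l>L$.} \tag{8}
$$

**Budget.** We have $M_k\le2c_4\Lambda_k/\Delta_k^2$, and both $R_k$ and $\Lambda_k$ are nondecreasing. Summing a geometric series gives

$$
T_l\le8c_4R_l\Lambda_l/\Delta_l^2 . \tag{9}
$$

The definition of $L$ gives $\Delta_{L+1}\ge\min\{\Delta,\Delta_0\}/8$. Since $\Delta\le G_\infty$, this is at least a problem-dependent multiple of $\Delta$. So (9) yields $T_{L+1}=\tilde O(1/\Delta^2)$. The hypothesis $T\ge T_{L+1}$ says precisely that $\bar L>L$.

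Next, $T\ge M_{\bar L}\ge4^{\bar L}/c_{11}$, so

$$
\bar L\le\log(c_{11}T). \tag{10}
$$

By (6), both $\bar L+1$ and $R_{\bar L+1}$ are at most $2\bar LR_1$, which is at most $T_{\bar L}\le T$. Hence

$$
R_{\bar L+1}\le2R_1\log(c_{11}T),\qquad\Lambda_{\bar L+1}\le\log(16DNT^3/\delta)\le3\log(8DNT/\delta).
$$

Finally, $T<T_{\bar L+1}$ and (9) give

$$
\Delta_{\bar L}^2\le\frac{32c_4R_{\bar L+1}\Lambda_{\bar L+1}}{T}\le\frac{192\,c_4R_1\log(c_{11}T)\log(8DNT/\delta)}{T}.
$$

Substitute this into (8) at $l=\bar L$. Since $\theta\sqrt{c_4}\le D\max\{1,c_9\}$ and $\sqrt{192}<16$, we obtain (3). $\blacksquare$

## Appendix D. Proof of Corollary 3

Epoch $l$ uses $R_l$ communication rounds in Step 3 and one more for Steps 4 and 5. The total is at most $\bar L(R_{\bar L}+1)$. Since $R_l=O(l+\log N)$, the bound (10) makes this $O(\log T\cdot\log(NT))$. Substituting $T=T_{L+1}=\tilde O(1/\Delta^2)$ gives the second claim. $\blacksquare$
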